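# Curvature and the Accuracy Exponent of Approximation Schemes for Many Objectives Combined into One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the running time of a fully polynomial-time approximation scheme must grow with $1/\epsilon$ when a fixed number $m$ of nonnegative linear objectives are combined by a function $h$. The standard approach computes an approximate Pareto-optimal frontier, which can have $\epsilon^{-(m-1)}$ points. For paths in acyclic digraphs and every $h$ that satisfies a uniform regularity condition, we give a scheme with running time $\epsilon^{-(m-1)/2}$, up to a factor polynomial in the input size and $\log(1/\epsilon)$. Neither concavity nor monotonicity is needed.

Conversely, suppose a level set of $h$ has $r$ nonzero principal curvatures, of any signs, at some point. Then no scheme has an exponent below $r/2$ unless the Strong Exponential Time Hypothesis (SETH) fails. We attain this bound when $r=m-1$, and also when the objective vectors lie in a fixed compact set around which $r$ is constant. Under SETH, the optimal exponent on paths is $(m-1)/2$ for products and for $l_p$ norms with $1<p<\infty$, and $k-1$ for a sum of $k$ ratios. In these cases a knapsack constraint adds exactly one. The algorithm lowers the exponents known for Nash social welfare, $l_p$ load balancing, and mixed logit assortment optimization. For spanning trees and, with randomization, perfect matchings, we achieve every exponent above $(m+1)/2$.

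*Subject classifications:* analysis of algorithms; computational complexity; dynamic programming; networks/graphs.

## 1. Introduction

Suppose that indivisible goods are to be divided among $m$ agents so as to maximize the product of their utilities. Or suppose that a retailer chooses an assortment for $k$ classes of customers who follow logit choice models, so that its revenue is a sum of $k$ ratios. In both problems, a fixed smooth function $h$ is applied to a fixed number of linear functions of the solution.

Mittal and Schulz (2013) showed that a single method gives a fully polynomial-time approximation scheme (FPTAS) for many such problems: compute an approximate Pareto-optimal frontier of the $m$ linear functions, and return its best point. This method uses almost nothing about $h$, and it pays for the whole frontier. The frontier can require $\Omega(\epsilon^{-(m-1)})$ points even when the instance has size polylogarithmic in $1/\epsilon$. Yet a single ratio can be optimized by parametric search with no polynomial dependence on $1/\epsilon$, and Mittal and Schulz observe that this does not readily carry over to sums of ratios. Which property of $h$ determines the cost of accuracy?

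We show that, for a broad class of functions, it is the number of directions in which the level sets of $h$ are curved. Our main setting is that of $s$-$t$ paths in an acyclic digraph, with or without a knapsack constraint, which we call a *budget*. This setting includes the scheduling, allocation, shortest path, knapsack, and assortment problems of Mittal and Schulz.

We write $O^*(\cdot)$ to suppress a factor polynomial in the input size and in $\log(1/\epsilon)$, whose degree may depend on $h$. A scheme has *exponent* $\beta$ if it runs in time $O^*(\epsilon^{-\beta})$. The *curvature rank* of $h$ at a point is the number of nonzero principal curvatures of the level set through that point. For *regular* functions, which are uniformly smooth and have no critical points on a logarithmic scale (Definition 2.1), we prove the following.

1. There is always a scheme with exponent $(m-1)/2$ (Theorem 4.1).
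2. There is a scheme with exponent $r/2$ if all objective vectors lie in a fixed compact set around which the curvature rank equals $r$ (Theorem 4.3). For sums of ratios, no restriction on the range is needed (Theorem 4.4).
3. If the curvature rank is $r$ at even one point, then under SETH no scheme has an exponent below $r/2$ (Theorem 5.1).

With a budget, each of these bounds increases by one. The table lists the resulting optimal exponents under SETH. None of its entries requires a restriction on the range.

| Combining function | Size of the frontier | Paths | Paths with a budget |
|---|---|---|---|
| $l_p$ norm of $m$ objectives, $1<p<\infty$ | $m-1$ | $(m-1)/2$ | $(m+1)/2$ |
| Product of $m$ objectives | $m-1$ | $(m-1)/2$ | $(m+1)/2$ |
| $\sum_{l=1}^k y_l/z_l$ | $2k-1$ | $k-1$ | $k$ |
| $\sum_{l=1}^k y_l/z_l^{\alpha_l}$, $0<\alpha_l<1$ | $2k-1$ | $k-1/2$ | $k+1/2$ |
| $\max_{w\in W}w^Ty$, as in §6 | $m-1$ | $\dim W$ | not treated |

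### 1.1. Examples of Problems

**1.1.1. Sums of Ratios and Assortment Optimization.** Each ratio after the first costs exactly one factor of $1/\epsilon$ on paths, assuming SETH. For assortment optimization with a mixture of $k$ logit models, we obtain exponent $k-1$, and exponent $k$ under a capacity constraint (§4.4). The schemes of Mittal and Schulz (2013) and Désir et al. (2022) discretize all numerators and denominators, and have exponent at least $2k$.

**1.1.2. Allocation and Scheduling.** We obtain exponent $(m-1)/2$ for Nash social welfare with $m$ agents and for the $l_p$ norm of the loads on $m$ unrelated machines. The scheme of Garg et al. (2021) for the first problem discretizes every utility at a resolution proportional to $\epsilon$. For related machines, a recent preprint (arXiv:2612.42845) approximates all load vectors in time $\tilde O(n+\epsilon^{-(m-1)})$, which is better than our bound in the number $n$ of jobs. Our lower bounds concern general acyclic digraphs, and we do not claim them for scheduling, allocation, or assortment instances.

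**1.1.3. Nonlinear Shortest Paths.** For a regular nondecreasing $h$, our algorithm keeps $O((n/\sqrt\epsilon)^{m-1})$ labels per node (Proposition 4.2). Up to logarithmic factors, this replaces $\epsilon$ by $\sqrt\epsilon$ in the bound of Tsaggouris and Zaroliagis (2009), at no cost in the number $n$ of nodes.

**1.1.4. Spanning Trees and Matchings.** In §7, a different algorithm achieves every exponent above $(m+1)/2$ for regular $h$. The Pareto framework makes on the order of $\epsilon^{-m}$ calls to a subroutine for these problems.

### 1.2. Related Work

The Pareto approach rests on the work of Papadimitriou and Yannakakis (2000). Besides the papers already mentioned, Ackermann et al. (2007) and Yang and Nikolova (2016) apply it to nonlinear objectives. Trimming the state space of a dynamic program goes back to Ibarra and Kim (1975) and was systematized by Woeginger (2000). These methods incur an error of first order in the mesh size.

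Meshes of size $\sqrt\epsilon$ are familiar from the approximation of convex bodies (Dudley 1974), convex Pareto curves (Daskalakis et al. 2016), and quadratic programs (Vavasis 1992). They also help when a quasi-concave function is minimized over a discrete set, because the optimum is then a vertex of the convex hull (see Goyal and Ravi 2013). That argument is not available for norms, Nash welfare, or sums of ratios, whose discrete optima can lie inside the convex hull. Chen et al. (2021) use $\sqrt\epsilon$ rounding of job sizes for $l_p$ scheduling on identical machines.

The ideas closest to our algorithm come from optimal control. Max-plus methods represent a semiconcave function as a minimum of paraboloids (Fleming and McEneaney 2000, Akian et al. 2008), and Gaubert et al. (2011) study how many are needed. Our state variable is a form of the parametrization of Minty (1962). We turn these ideas into a trimming rule whose dimension is the curvature rank.

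Abboud et al. (2022) prove tight SETH bounds for subset sum and bicriteria paths, and Bringmann et al. (2026) do so for vector subset sum and several scheduling problems. For convex directions, corners, and budgets, our reduction follows this line of work, with the sum-of-squares device of Behrend (1946) and Abboud et al. (2014). Concave directions need a different argument, since quasi-concave path problems with two objectives can be solved exactly in quasi-polynomial time (Nikolova et al. 2006). Our gadget for them is inspired by the recursive parametric shortest path instances of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019). It reuses a register in the manner of Ben-Or and Cleve (1992). Unlike those instances, it has to follow a prescribed smooth surface and lose essentially no precision.

Section 7 combines generating polynomials (Barahona and Pulleyblank 1987), optimization by summation over all solutions (De Loera et al. 2006), and Chebyshev amplification as used by Chan (2018).

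### 1.3. Overview of the Method

Our algorithm has three ingredients.

1. Each partial path carries a guess of the tangent plane to the level set at the point where the path will end.
2. Paths are classified by the *sum* of their position and the slope of their guess, on a grid of mesh about $\sqrt\epsilon/n$.
3. One path is kept per class, so paths with different guesses compete with each other.

Running a separate dynamic program for each guess would take $\epsilon^{-r/2}$ runs with $\epsilon^{-r/2}$ states each. The saving comes from sharing one table among all guesses.

Section 2 contains definitions, and §3 presents the general algorithm. We apply it in §4 and prove the lower bound in §5. Sections 6 and 7 treat robust objectives, spanning trees, and matchings.

## 2. Preliminaries on Smooth Combining Functions

The number $m\ge2$ and the function $h\colon\mathbb R^m_{>0}\to\mathbb R_{>0}$ are fixed. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line.

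An instance $I$ of the *path problem* consists of an acyclic digraph $(V,A)$, nodes $s$ and $t$, and a vector $f(a)\in\mathbb Q^m_{\ge0}$ for each arc. Parallel arcs are allowed. With $f(P)=\sum_{a\in P}f(a)$, the problem is to

$$\text{minimize } h(f(P)) \quad\text{over all } s\text{-}t \text{ paths } P. \tag{1}$$

We assume that $f(P)>0$ for all $s$-$t$ paths, and that every node lies on one. In the *budgeted* problem, arcs also have nonnegative rational sizes, and a path is feasible only if its size is at most a given budget. Let $|I|$ be the encoding length, and let $n$ bound the number of nodes on a path.

Maximization is covered by passing to $1/h$. For nondecreasing $h$, digraphs with cycles are covered by passing to the layered graph of walks and deleting cycles from the answer.

**Definition 2.1.** Let $\hat h(\xi)=\log h(e^{\xi_1},\dots,e^{\xi_m})$. The function $h$ is *regular* if

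1. $\hat h$ is infinitely differentiable, and each of its partial derivatives of positive order is bounded on $\mathbb R^m$;
2. $|\nabla\hat h|$ is bounded away from zero; and
3. $\hat h$ and each of its partial derivatives can be evaluated at $\xi=\log y$, for rational $y$, to $b$ bits in time polynomial in $b$ and the size of $y$.

Conditions 1 and 3 hold for every formula built from the variables and positive rationals by sums, products, quotients, and rational powers. Condition 2 holds whenever $h$ is homogeneous of nonzero degree in some subset of its variables. Thus the first four functions in the table, with rational parameters, are regular, and so are their reciprocals.

**Definition 2.2.** The *curvature rank* of $h$ at $y$ is the rank of the quadratic form $\nabla^2h(y)$ restricted to the hyperplane $\nabla h(y)^\perp$.

This rank depends only on the level set through $y$, and is unchanged by invertible affine maps.

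**Lemma 2.3.** *The curvature rank is $m-1$ everywhere for the $l_p$ norm with $1<p<\infty$, for the product, and for $\sum_{l=1}^k y_l/z_l^{\alpha_l}$ with $0<\alpha_l<1$ and $m=2k$.*

*Proof.* If $\nabla^2\varphi$ is invertible, its restriction to $\nabla\varphi^\perp$ is nondegenerate exactly when $\nabla\varphi^T(\nabla^2\varphi)^{-1}\nabla\varphi\ne0$. If $\varphi$ is homogeneous of degree $a\ne1$, Euler's identity shows that this quantity is $a\varphi/(a-1)$. This settles $\sum y_i^p$ and $\prod y_i$, whose Hessians are invertible. For the third function, the Hessian is block diagonal with invertible blocks, and each block contributes a negative amount. □

The *rescaling* of $h$ at $y^0$ is $\bar h(y)=h(y^0_1y_1,\dots,y^0_my_m)/h(y^0)$. Let $Y_T=[1-T,1+T]^m$. If $h$ is regular, then each derivative of $\bar h$ is bounded on $Y_{1/2}$ and $|\nabla\bar h(\mathbf 1)|\ge c$, uniformly in $y^0$. We call $G$ a *level function* for $\bar h$ and $\tau$ if $\bar h-\tau=\kappa G$ for a function $\kappa$ with $c\le\kappa\le C$.

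**Lemma 2.4.** *Let $h$ be regular. There is $T_0>0$ such that every rescaling and every $\tau$ with $|\tau-1|\le T_0$ have a level function on $Y_{T_0}$ that, after renumbering the coordinates, has the form*

$$G(y)=\pm y_1+F(y_2,\dots,y_m). \tag{2}$$

*Each derivative of $F$ is uniformly bounded and computable in polynomial time. The rank of $\nabla^2F$ is the curvature rank at the corresponding point of the level set.*

*Proof.* Renumber so that $|\partial_1\bar h|\ge c$ on a box $Y_{T_1}$ of constant size. If $T_0$ is a small enough multiple of $T_1$, then for $u\in[1-T_0,1+T_0]^{m-1}$ the equation $\bar h(y_1,u)=\tau$ has a unique root $\phi(u)$ in $[1-T_1,1+T_1]$. Take $G=\pm(y_1-\phi(u))$ with the sign of $\partial_1\bar h$. The mean value theorem bounds $\kappa$. Bisection computes $\phi$, and implicit differentiation bounds and computes its derivatives. On the tangent hyperplane of the level set, the forms $\nabla^2\bar h$ and $\kappa\nabla^2G$ agree. □

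**Lemma 2.5.** *For $0<T\le1$, one can construct, in time polynomial in $|I|$ and $1/T$, a list of instances with the following properties. Their paths are copies of paths of $I$, and every path of $I$ has a copy. Within each instance, the vectors of any two paths agree coordinatewise to within a factor $1+T$.*

*Proof.* Enumerate the $O(|I|^m)$ vectors $(B_1,\dots,B_m)$ of powers of two that may satisfy $B_i\le f_i(P)<2B_i$. Round each $f_i(a)$ down to a multiple of $TB_i/(2n)$. Form the digraph whose nodes are pairs consisting of an original node and a vector of rounded partial sums below $(2B_1,\dots,2B_m)$. For each final vector $\tilde y$ with $\tilde y_i\ge B_i/2$ for all $i$, output the subgraph of paths from $(s,0)$ to $(t,\tilde y)$, with the original arc data. Its paths satisfy $\tilde y_i\le f_i(P)\le\tilde y_i+TB_i/2\le(1+T)\tilde y_i$. Every path appears for its own vector $(B_1,\dots,B_m)$. □

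## 3. The General Dynamic Program

Suppose that all path vectors lie in a set $Y$. We want to minimize a function $G$ on $Y$ up to an additive error. Let $G^*$ be its minimum over the feasible paths. For an affine map $\ell$, we denote its linear part by $\dot\ell$.

**Definition 3.1.** A *tangent system* for $G$ of dimension $r$, mesh $\sigma\le1$, and twist $\omega$ is a family of $O(\sigma^{-r})$ triples $(\ell_\theta,\rho_\theta,g_\theta)$. Here $\ell_\theta\colon\mathbb R^m\to\mathbb R$ and $\rho_\theta\colon\mathbb R^m\to\mathbb R^r$ are affine, and $g_\theta\in\mathbb R^r$. All three are bounded by a constant on $Y$ and computable in polynomial time, and they satisfy the following conditions.

- (T1) $|G(y)-\ell_\theta(y)|\le\frac14|\rho_\theta(y)|^2$ for all $y\in Y$ and all $\theta$.
- (T2) For each $y\in Y$, there is a $\theta$ with $|\rho_\theta(y)|\le\sigma$.
- (T3) For all $\theta,\theta'$ and all $d\in Y-Y$, with $\Delta=g_{\theta'}-g_\theta$,

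$$|\dot\rho_{\theta'}(d)-\dot\rho_\theta(d)|\le\omega|\Delta|,\qquad |\dot\ell_{\theta'}(d)-\dot\ell_\theta(d)-\langle\Delta,\dot\rho_\theta(d)\rangle|\le\omega|\Delta|^2.$$

One should think of $\ell_\theta$ as a tangent plane, $g_\theta$ as its slope, and $\rho_\theta(y)$ as the displacement of $y$ from the set where the plane touches $G$. It suffices to verify (T1) with any constant $L$ in place of $\frac14$. Dividing $G$, $\ell_\theta$, and $g_\theta$ by $4L$ then gives a tangent system with twist $4L\omega$.

For each node $v$, fix the vector $b_v$ of some $v$-$t$ path. A *label* at $v$ is a pair $(P,\theta)$, where $P$ is an $s$-$v$ path. With $y=f(P)+b_v$, define

$$\zeta=\rho_\theta(y)+g_\theta,\qquad \mathrm{key}=\ell_\theta(y)+\tfrac12|g_\theta-\bar\zeta|^2.$$

Here the *cell* $\bar\zeta$ is a point of the lattice $\frac{\sigma}{r+1}\mathbb Z^r$ within distance $\sigma$ of $\zeta$. Keys are computed to within $\sigma^2/4$, so finite precision suffices. The algorithm is as follows.

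1. At $s$, create a label with the empty path for every $\theta$.
2. Process the nodes in topological order. At each node, keep one label of least key per cell. Extend the surviving labels along all outgoing arcs, leaving $\theta$ unchanged.
3. Among the feasible paths of the labels at $t$, return one that minimizes $G$ to within $\sigma^2$.

With a budget, Step 2 divides each cell further according to intervals of length $\sigma^2/2$ for the computed key, and keeps a label of least size in each class. In either version, a label is discarded only in favor of one in the same cell whose true key is larger by at most $\sigma^2$. Each node retains $O(\sigma^{-r})$ labels, or $O(\sigma^{-r-2})$ with a budget.

For a label $(P,\theta)$ and a completion $Q$ such that $PQ$ is feasible, put

$$E=\ell_\theta(f(PQ))+\tfrac12|\rho_\theta(f(PQ))|^2-G^*,\qquad S=\max\{\sqrt E,\sigma\}.$$

By (T1),

$$E\ge\big(G(f(PQ))-G^*\big)+\tfrac14|\rho_\theta(f(PQ))|^2, \tag{3}$$

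and both terms on the right are nonnegative. Thus $E$ controls both the quality of the path and the quality of the guess.

**Lemma 3.2.** *Let $\omega\le1/160$. Suppose $(P,\theta)$ is discarded in favor of $(P',\theta')$, and $PQ$ is feasible. Then $P'Q$ is feasible, and the corresponding values satisfy $(1-80\omega)S'\le S+6\sigma$.*

*Proof.* Feasibility follows from the choice of a label of least size. We use primes for the quantities of the surviving label. We may assume that $S'>S$, so that $S'^2=E'$. Put

$$d=f(Q)-b_v,\qquad \rho=\rho_\theta(y+d),\qquad \rho'=\rho_{\theta'}(y'+d),\qquad x=\bar\zeta+\dot\rho_\theta(d).$$

Then $d\in Y-Y$, and $|\rho|,|\rho'|\le2S'$ by (3). The two labels have the same cell, so (T3) gives

$$|(x-g)-\rho|\le\sigma,\qquad |(x-g')-\rho'|\le\sigma+\omega|\Delta|. \tag{4}$$

Hence $|\Delta|\le6S'+\omega|\Delta|$, and therefore $|\Delta|\le8S'$.

By (T3) again,

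$$\ell_{\theta'}(y'+d)-\ell_\theta(y+d)\le\ell_{\theta'}(y')-\ell_\theta(y)+\langle\Delta,x-\bar\zeta\rangle+\omega|\Delta|^2.$$

We also have the identity

$$\tfrac12|x-g'|^2-\tfrac12|x-g|^2=\tfrac12|g'-\bar\zeta|^2-\tfrac12|g-\bar\zeta|^2-\langle\Delta,x-\bar\zeta\rangle.$$

When these are added, the terms on the right that depend on the unknown completion cancel. What remains there is $\mathrm{key}'-\mathrm{key}+\omega|\Delta|^2\le\sigma^2+64\omega S'^2$. Finally, (4) implies

$$\tfrac12|x-g|^2\le\tfrac12|\rho|^2+\tfrac52\sigma S',\qquad \tfrac12|x-g'|^2\ge\tfrac12|\rho'|^2-2\sigma S'-16\omega S'^2.$$

Together these give $E'\le E+6\sigma S'+80\omega S'^2$. Since $E\le SS'$, dividing by $S'$ proves the claim. □

**Lemma 3.3.** *If $\omega\le1/(160n)$, the algorithm returns a feasible path $P$ with $G(f(P))\le G^*+200n^2\sigma^2$.*

*Proof.* Let $Q$ be an optimal path, and choose $\theta$ for $f(Q)$ by (T2). By (T1), the initial label for $\theta$ with completion $Q$ has $E\le\frac34\sigma^2$, so $S=\sigma$. Follow this label along $Q$, switching to the survivor whenever the current label is discarded. Moving an arc from the completion to the label does not change $S$, and there is at most one switch per node. By Lemma 3.2, at all times

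$$S\le\Big(1-\frac1{2n}\Big)^{-n}(\sigma+6n\sigma)\le14n\sigma.$$

The result follows from (3). □

We can now state the general theorem from which our schemes for regular functions on paths follow.

**Theorem 3.4.** *Let $h$ be regular. Suppose that for all sufficiently small $T$ and $|\tau-1|$, every rescaling of $h$ at the vector of a path has a level function on $Y_T$ with tangent systems of dimension $r$, arbitrary mesh, and twist $O(T)$. Suppose also that the level functions are computable in polynomial time and that all constants are uniform. Then (1) has an FPTAS with exponent $r/2$, and the budgeted problem has one with exponent $r/2+1$.*

*Proof.* Apply Lemma 2.5 with $T=c/n$, so that the twist is at most $1/(160n)$. Consider a resulting instance that has a feasible path, and rescale at the vector of any of its paths. All its path vectors now lie in $Y_T$, and its optimal value lies in $[1-CT,1+CT]$.

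For $\tau$ in this interval, run the algorithm with $\sigma=c\sqrt\epsilon/n$. If the optimal value is at most $\tau$, then $G^*\le0$, and Lemma 3.3 yields a feasible path of value at most $\tau+\epsilon/8$. Bisection on $\tau$ therefore finds a $(1+\epsilon/2)$-approximate path in $O(\log(1/\epsilon))$ runs. We return the best path over all instances, comparing values with relative error at most $c\epsilon$. Each run takes time $O^*(\sigma^{-r})$, or $O^*(\sigma^{-r-2})$ with a budget. □

## 4. FPTASes for Path Problems

### 4.1. Arbitrary Regular Functions

**Theorem 4.1.** *For every regular $h$, problem (1) has an FPTAS with exponent $(m-1)/2$, and the budgeted problem has one with exponent $(m+1)/2$.*

*Proof.* Take $G$ from (2), and write $u=(y_2,\dots,y_m)$. Let $\theta$ range over a grid of mesh $\sigma/m$ in $[1-T,1+T]^{m-1}$, and set

$$g_\theta=\nabla F(\theta),\qquad \rho_\theta(y)=u-\theta,\qquad \ell_\theta(y)=\pm y_1+F(\theta)+\langle g_\theta,u-\theta\rangle.$$

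Taylor's theorem gives (T1) with some constant, (T2) is clear, and (T3) holds with $\omega=0$. Apply Theorem 3.4. □

For nondecreasing functions, the expansion of the graph in Lemma 2.5 can be avoided. Let $U\ge2$ bound, for each objective, the sum of its coefficients divided by its smallest positive coefficient.

**Proposition 4.2.** *If $h$ is regular and nondecreasing, then a $(1+\epsilon)$-approximate solution of (1) can be found by $O(\log^mU\log(1/\epsilon))$ runs on the original digraph, each keeping $O((n/\sqrt\epsilon)^{m-1})$ labels per node.*

*Proof.* Let $T$ be a small constant. One of $O(\log^mU)$ rescalings puts the optimal vector in $Y_T$. In (2), the sign is positive and $F<0$. Let $\chi\colon\mathbb R^{m-1}\to[0,1]$ be a fixed, twice continuously differentiable, piecewise polynomial function that equals one on $[1-T,1+T]^{m-1}$ and vanishes outside $[1-2T,1+2T]^{m-1}$. Put

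$$\tilde G(y)=y_1+\chi(u)F(u)+1-\chi(u).$$

This function has a bounded Hessian on the whole orthant. If $\tau$ is at least the optimal value, then $\tilde G^*\le0$. If $\tilde G(y)\le\eta$ for a small $\eta\ge0$, then $\chi(u)>0$ and $y_1+F(u)\le\eta$. In that case $u\in[0,2]^{m-1}$, and monotonicity gives $\bar h(y)\le\tau+C\eta$.

Use the tangent planes of $\tilde G$ at a grid in $[0,2]^{m-1}$. This suffices because Lemma 3.3 uses (T2) only at a minimizer. Since (T3) holds for every $d$, we may take $b_v=0$. We also discard each label whose partial vector $u$ lies outside $[0,2]^{m-1}$. The label followed in Lemma 3.3 is never affected, because its completed path has $\tilde G\le Cn^2\sigma^2$. The remaining labels have bounded $\zeta$, and we conclude by bisection as before. □

### 4.2. Functions of Constant Curvature Rank

When the curvature rank is less than $m-1$, a tangent plane touches the level set along an affine subspace. This subspace turns as the plane changes, so it cannot be removed by a single projection. The twist in Definition 3.1 accounts for the turning.

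**Theorem 4.3.** *Let $h$ be regular, with curvature rank $r$ throughout a neighborhood of a fixed compact set $\Omega\subset\mathbb R^m_{>0}$. For instances whose path vectors all lie in $\Omega$, problem (1) has an FPTAS with exponent $r/2$, and the budgeted problem has one with exponent $r/2+1$.*

*Proof.* The Hessian of $F$ in (2) is symmetric of rank $r$, so it has a nonsingular principal $r\times r$ submatrix. Move the origin to $\mathbf 1$ and write $F=F(u,w)$, where $u\in\mathbb R^r$ corresponds to a principal minor of approximately largest absolute value. By compactness, $F_{uu}^{-1}$ is uniformly bounded on a neighborhood of constant size. We work in such a neighborhood, shrinking it as needed.

The map $(u,w)\mapsto(F_u,w)$ is a smooth change of variables. The derivative of $F_w$ with respect to $w$ at fixed $F_u$ is the Schur complement $F_{ww}-F_{wu}F_{uu}^{-1}F_{uw}$, which vanishes because the rank is $r$. Hence $F_w=H(F_u)$ for a map $H$ with bounded derivatives. Its Jacobian $H'=F_{wu}F_{uu}^{-1}$ is computable.

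For $\theta\in\mathbb R^r$ near zero, let $\ell_\theta$ be the tangent affine function of $G$ at $(u,w)=(\theta,0)$, and put

$$g_\theta=F_u(\theta,0),\qquad \rho_\theta=u+H'(g_\theta)^Tw-\theta.$$

The set $\{F_u=g_\theta\}$ is a graph over $w$ whose derivative $-F_{uu}^{-1}F_{uw}=-H'(g_\theta)^T$ is constant. It is therefore the affine set $\{\rho_\theta=0\}$. On this set, $\nabla F$ equals $(g_\theta,H(g_\theta))$, so $G-\ell_\theta$ vanishes there together with its gradient. Taylor's theorem in $u$ gives (T1) with some constant.

For small $T$, every point of $Y_T$ lies on one of these affine sets. As $\rho_\theta$ is Lipschitz in $\theta$, a grid of mesh $c\sigma$ gives (T2). The two expressions in (T3) are

$$\big(H'(g_{\theta'})-H'(g_\theta)\big)^Td_w\quad\text{and}\quad\big\langle H(g_{\theta'})-H(g_\theta)-H'(g_\theta)\Delta,\ d_w\big\rangle.$$

They are $O(T|\Delta|)$ and $O(T|\Delta|^2)$, respectively. Apply Theorem 3.4. □

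### 4.3. Sums of Ratios

**Theorem 4.4.** *The function $\sum_{l=1}^ky_l/z_l$ has curvature rank $2k-2$ everywhere. Minimizing or maximizing it over the $s$-$t$ paths of an acyclic digraph admits an FPTAS with exponent $k-1$, and with exponent $k$ under a budget.*

*Proof.* A rescaling has the form $\bar h=\sum_l\mu_ly_l/z_l$ with $0<\mu_l\le1$. As level function we take

$$G=z_1(\bar h-\tau)=\mu_1y_1-\tau z_1+\sum_{l\ge2}\mu_l\frac{z_1y_l}{z_l}.$$

Let $\theta=(\alpha_l,\beta_l)_{l\ge2}$ range over a grid of mesh $c\sigma$ in $[1/4,4]^{2k-2}$. Define

$$\ell_\theta=\mu_1y_1-\tau z_1+\sum_{l\ge2}\mu_l(\alpha_lz_1+\beta_ly_l-\alpha_l\beta_lz_l),$$

$$\rho_\theta=\big(\sqrt{\mu_l}\,(y_l-\alpha_lz_l),\ \sqrt{\mu_l}\,(z_1-\beta_lz_l)\big)_{l\ge2},\qquad g_\theta=\big(\sqrt{\mu_l}\,\beta_l,\ \sqrt{\mu_l}\,\alpha_l\big)_{l\ge2}.$$

Expanding the products shows that

$$G-\ell_\theta=\sum_{l\ge2}\mu_l\frac{(y_l-\alpha_lz_l)(z_1-\beta_lz_l)}{z_l}, \tag{5}$$

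which gives (T1) with constant one. Choosing $\alpha_l$ near $y_l/z_l$ and $\beta_l$ near $z_1/z_l$ gives (T2). The first expression in (T3) has components $-\sqrt{\mu_l}(\alpha'_l-\alpha_l)d_{z_l}$ and $-\sqrt{\mu_l}(\beta'_l-\beta_l)d_{z_l}$. The second equals

$$-\sum_{l\ge2}\mu_l(\alpha_l'-\alpha_l)(\beta_l'-\beta_l)\,d_{z_l}.$$

The twist is thus $O(T)$, however small the $\mu_l$ are, and Theorem 3.4 applies. For maximization, change the signs of $G$, $\ell_\theta$, and $g_\theta$.

Finally, at a given point, take $\alpha_l=y_l/z_l$ and $\beta_l=z_1/z_l$ in (5). The Hessian of $G$ is then a sum of $k-1$ products formed from $2k-2$ linearly independent linear forms, so it has rank $2k-2$. Since $G/\mu_1$ has the form (2), this is the curvature rank. □

### 4.4. Scheduling, Allocation, and Assortment Problems

**Corollary 4.5.** *For fixed $m$ and $k$, there are FPTASes with the following exponents:*

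1. *$(m-1)/2$ for minimizing the $l_p$ norm of the loads on $m$ unrelated machines, for fixed rational $p>1$;*
2. *$(m-1)/2$ for maximizing the Nash social welfare of $m$ agents with nonnegative additive utilities;*
3. *$k-1$ for assortment optimization under a mixture of $k$ logit models with positive no-purchase weights, with or without a cardinality constraint, and $k$ under a general capacity constraint.*

*Proof.* Use one layer for each job, good, or product, with parallel arcs for the possible decisions. A cardinality is recorded in the node, and a capacity is a budget. It remains to deal with objectives that vanish.

For scheduling, $L=\frac1m\sum_j\min_ip_{ij}$ is a lower bound on the optimum, and the case $L=0$ is trivial. Adding $\epsilon L/m$ to every load changes the objective by at most $\epsilon L$. For Nash welfare, Lemma 2.5 omits exactly the allocations of welfare zero. For assortments, let $L$ be the largest revenue of a feasible single product; again $L=0$ is trivial. Add $\epsilon Lv_{l0}/k$ to the $l$th numerator, where $v_{l0}$ is the no-purchase weight of class $l$. This changes the revenue by at most $\epsilon L$. Now apply Theorems 4.1 and 4.4. □

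## 5. Lower Bounds for Path Problems

SETH (Impagliazzo and Paturi 2001) asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

**Theorem 5.1.** *Let $h$ be regular, with curvature rank $r$ at a point $y^0$. Under SETH, problem (1) has no FPTAS with exponent less than $r/2$, and the budgeted problem has none with exponent less than $r/2+1$. This holds even if all path vectors lie in a prescribed neighborhood of $y^0$.*

Put $r'=r$ without a budget and $r'=r+2$ with one. We may assume that $r'\ge1$. The reduction is deterministic, so the randomized version of SETH excludes randomized schemes as well.

### 5.1. Coordinates on the Level Set

The rank is at least $r$ near $y^0$, so we may take $y^0$ to be rational. Let $\tau=h(y^0)$. Near $y^0$, the level set is a graph over its tangent hyperplane. We restrict attention to an $r$-dimensional subspace of this hyperplane on which the Hessian is nondegenerate, and diagonalize the Hessian there.

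This gives an affine map $y(\lambda,u,w)$ with $y(0,0,0)=y^0$, where $\lambda\in\mathbb R$, $u\in\mathbb R^{r_+}$, $w\in\mathbb R^{r_-}$, and $r_++r_-=r$. Near the origin,

$$h(y)-\tau=\kappa\cdot(\lambda-\psi(u,w)),\qquad \psi(u,w)=|u|^2-|w|^2+O(|(u,w)|^3),$$

with $c\le\kappa\le C$. The function $\psi$ is strongly concave in $w$. Let $\bar w(u)$ be its local maximizer, and let $\Psi(u)=\psi(u,\bar w(u))$. Both are smooth, $\bar w(u)=O(|u|^2)$, $\Psi(u)=|u|^2+O(|u|^3)$, and

$$\tfrac12|w-\bar w(u)|^2\le\Psi(u)-\psi(u,w)\le2|w-\bar w(u)|^2. \tag{6}$$

The coefficients of the affine map, and the Taylor coefficients of $\Psi$ and $\bar w$, arise from derivatives of $h$ at $y^0$ by field operations and square roots. They are therefore fixed numbers that can be computed in polynomial time.

### 5.2. The Digraph

Consider a $q$-SAT formula. Fix a constant $K\ge q$, and put $D=2K+2$. After padding, split the $\nu$ variables into $r'K$ equal blocks. We regard an assignment to a block as a *digit* in $\{0,\dots,N-1\}$, where $N=2^{\nu/(r'K)}$. There are $J=r_+K$ digits of the *first kind*, numbered $1,\dots,J$, and $r_-K$ digits of the *second kind*. With a budget, there are also $2K$ digits of the *third kind*. From now on, constants may depend on $q$ and $K$, but not on $N$.

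Every path performs the same sequence of *reads*. At a read of a digit, it chooses a value for that digit. A digit is *consistent* on a path if all of its reads have the same value.

Reads of the first kind act on an integer register, which is initially zero. The letter $i^+$ denotes a read of digit $i$ whose value is added to the register, and $i^-$ one whose value is subtracted. Let $\mathcal W_0$ be the empty word, and let

$$\mathcal W_i=\mathcal W_{i-1}\,(i^+\,\mathcal W_{i-1})^D\,(i^-\,\mathcal W_{i-1})^D.$$

The sequence begins with one read of each digit of the second and third kinds. It continues with $R=\binom{r'K}{q}$ *phases*, one for each set of $q$ digits. A phase consists of $\mathcal W_J$, followed by one read of each digit of the other two kinds. The total number of reads is constant. For a digit $j$ of the second or third kind, let $x_j^0,\dots,x_j^R$ be the values read.

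A node of the digraph records the position in the sequence, the register, and the first value read in the current phase for each of the $q$ digits of that phase. It also records the partial sum of

$$\sum_j\Big(\sum_{a=1}^R(x_j^a)^2-R(x_j^0)^2\Big), \tag{7}$$

where $j$ ranges over the second and third kinds. A path may leave a phase only if the recorded values satisfy all clauses whose variables lie in those $q$ blocks. It may enter $t$ only if (7) is zero. The digraph is layered and has $O(N^{q+4})$ arcs. Its paths on which all digits are consistent correspond exactly to the satisfying assignments.

The digraph cannot remember all the digits, so the weights must enforce consistency. The next lemma allows them to evaluate polynomials. Let $\bar x_i$ be the mean of all reads of digit $i\le J$.

**Lemma 5.2.** *Let $\mu=x_{i_1}\cdots x_{i_p}$ be a monomial with $2\le p\le D$ and $i_1\le\dots\le i_p\le J$. There is a linear combination $\Gamma_\mu$ of the $p$th powers of the register contents along the sequence, with coefficients independent of $N$, such that $\Gamma_\mu=\mu(\bar x)$ whenever digits $1,\dots,i_{p-1}$ are consistent. This holds even if the reads take real values.*

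*Proof.* Put $i=i_{p-1}$, and suppose digits $1,\dots,i$ are consistent with values $x_1,\dots,x_i$. By induction, an occurrence of $\mathcal W_i$ that is entered with register $b$ is left with register $b$. In between, at fixed positions, the register takes all the values

$$b+a_1x_1+\dots+a_ix_i,\qquad a\in\{0,\dots,D\}^i.$$

The $p$th power of this expression is a polynomial in $a$ of degree at most $D$. By interpolation, each of its coefficients is a fixed linear combination of its values on the grid. These coefficients are nonzero multiples of all the monomials of degree $p$ in $b,x_1,\dots,x_i$. This proves the lemma if $i_p=i$.

Otherwise, write $\mu=\mu'x_{i_p}$. Every read of digit $i_p$ is immediately preceded and followed by an occurrence of $\mathcal W_i$. If the read has value $x$, these occurrences are entered with registers $b$ and $b\pm x$. They yield $b\mu'$ and $(b\pm x)\mu'$, and hence $x\mu'$ by subtraction. Averaging over all reads of digit $i_p$ gives $\mu'\bar x_{i_p}$. □

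### 5.3. The Weights

Let $\Lambda\ge4R$ be an integer constant to be chosen, and put $M=\Lambda N$ and $\delta=M^{-K-1}$. Give each digit $i$ of the first kind a *depth* $k(i)\in\{1,\dots,K\}$ and a coordinate unit vector $e_i\in\mathbb R^{r_+}$. Each pair of a depth and a unit vector is used once, and $k(i)$ is nondecreasing in $i$. Do the same for the second kind, with unit vectors in $\mathbb R^{r_-}$. The digits of the third kind receive the depths $1,\dots,2K$. For every digit, put $\delta_i=M^{-k(i)-1}$.

For a path, define

$$u=\sum_{i\le J}\delta_i\bar x_ie_i.$$

Let $\Psi_D$ and $\bar w_D$ be the Taylor polynomials of $\Psi$ and $\bar w$ of degree $D$. As $|u|=O(1/N)$, their errors at $u$ are $O(N^{-2K-3})=o(\delta^2)$. Expand

$$\Psi_D(u)=\sum_{i\le J}\delta_i^2\bar x_i^2+\sum_\mu c_\mu\,\mu(\bar x).$$

The second sum contains monomials of degrees $3,\dots,D$, and quadratic monomials whose two digits have different depths. Moreover, $|c_\mu|\le C\delta_{i_1}\cdots\delta_{i_p}$. Let $\overline{x_i^2}$ be the mean of the squares of the reads of digit $i$, and define

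$$\lambda_0=\sum_{i\le J}\delta_i^2\,\overline{x_i^2}+\sum_\mu c_\mu\Gamma_\mu.$$

**Lemma 5.3.** *For a sufficiently large constant $\Lambda$, the following holds. If all digits of the first kind are consistent, then $\lambda_0=\Psi_D(u)$. Otherwise, $\lambda_0\ge\Psi_D(u)+c\delta^2$.*

*Proof.* In this proof, constants are also independent of $\Lambda$. Let $V_i$ be the standard deviation of the reads of digit $i$. Then

$$\lambda_0-\Psi_D(u)=\sum_{i\le J}\delta_i^2V_i^2+\sum_\mu c_\mu\big(\Gamma_\mu-\mu(\bar x)\big). \tag{8}$$

The first claim follows from Lemma 5.2. For the second, put $Z=\max_i\delta_iV_i$. The reads are integers and their number is constant. Hence an inconsistent digit $i$ has $V_i\ge c$, and so $\delta_i\le CZ$.

Consider a monomial with $\Gamma_\mu\ne\mu(\bar x)$. Some digit $i\le i_{p-1}$ is inconsistent, so

$$\delta_{i_{p-1}}\le CZ. \tag{9}$$

Replace each read of each digit $i\le i_{p-1}$ by its mean. This moves the read by at most $CV_i\le CZ/\delta_{i_{p-1}}$, and by Lemma 5.2 it changes $\Gamma_\mu$ into $\mu(\bar x)$. Since $\Gamma_\mu$ is a fixed homogeneous polynomial of degree $p$ in reads that lie in $[0,N]$,

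$$\big|c_\mu(\Gamma_\mu-\mu(\bar x))\big|\le|c_\mu|\,\frac{CN^{p-1}Z}{\delta_{i_{p-1}}}\le CZ\prod_{l\ne p-1}(N\delta_{i_l}).$$

We claim that the last product is at most $\delta_{i_{p-1}}/\Lambda$. If $p=2$, the two depths differ, so $N\delta_{i_2}\le\delta_{i_1}/\Lambda$. If $p\ge3$, every factor is at most one, and the first and last factors have product at most $N^2M^{-2}\delta_{i_{p-1}}$. This proves the claim.

By (9), each term of the second sum in (8) is now at most $CZ^2/\Lambda$ in absolute value. There is a constant number of such terms, and the first sum is at least $Z^2$. For large $\Lambda$, the right-hand side of (8) is therefore at least $Z^2/2\ge c\delta^2$. □

Next, let $w_0$ be obtained by expanding $\bar w_D(u)$ and replacing every monomial $\mu(\bar x)$ by $\Gamma_\mu$. For each digit $j$ of the second or third kind, put $d_j=\sum_{a=1}^R(x_j^a-x_j^0)$. Define

$$w_1=\sum_{j\text{ of second kind}}\delta_jd_je_j,\qquad \lambda_1=\sum_{j\text{ of third kind}}\delta_jd_j,$$

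and set $w=w_0+w_1$ and $\lambda=\lambda_0+\lambda_1$.

The $d_j$ are integers with $|d_j|\le M/4$. In each coordinate, the nonzero term of least depth is therefore at least twice as large as all later terms together. Thus $|w_1|\ge\delta/2$ if some $d_j$ of the second kind is nonzero, and $|\lambda_1|\ge\delta^2/2$ if some $d_j$ of the third kind is nonzero. If all $d_j$ vanish, then (7) equals $\sum_j\sum_a(x_j^a-x_j^0)^2$. Because (7) is zero, all digits of these two kinds are then consistent.

Each of $u$, $w$, $\lambda_0$, and $\lambda_1$ is a sum of arc contributions of size $O(1/N)$. Distribute $y^0$ equally over the constant number of layers, and map the contributions by the linear part of $y(\lambda,u,w)$. We obtain arc vectors with $f(P)=y(\lambda,u,w)$. For large $N$ they are positive, and all path vectors are within $O(1/N)$ of $y^0$. Rounding them to $O(\log N)$ bits changes $h$ by $o(\delta^2)$.

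In the budgeted case, the size of an arc is one minus its contribution to $\lambda_1$, and the budget is the number of arcs on a path. A path is then feasible exactly when $\lambda_1\ge0$.

### 5.4. Proof of Theorem 5.1

A path on which all digits are consistent has $\lambda=\Psi_D(u)$ and $w=\bar w_D(u)$. It is feasible, and by (6) its value is $\tau+o(\delta^2)$.

For an arbitrary feasible path, (6) gives

$$\lambda-\psi(u,w)\ge\big(\lambda_0-\Psi_D(u)\big)+\lambda_1+\tfrac12|w-\bar w(u)|^2-o(\delta^2).$$

The three main terms are nonnegative. If a digit of the first kind is inconsistent, the first term is at least $c\delta^2$. Otherwise $w-\bar w(u)=w_1+o(\delta^2)$. If another digit is inconsistent, then some $d_j$ is nonzero, and the second or third term is at least $c\delta^2$. Every feasible path with an inconsistent digit therefore has value at least $\tau+c\delta^2$.

If there is no feasible path, the formula is unsatisfiable. Otherwise, run the FPTAS with $\epsilon$ a small constant multiple of $\delta^2$. The formula is satisfiable if and only if all digits are consistent on the returned path.

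The instance has size $O(N^{q+5})$ and can be built in that time, and $1/\epsilon=O(N^{2K+2})$. A scheme with exponent $\beta$ thus decides $q$-SAT in time

$$O\big(N^{a(q+6)+2\beta(K+1)}\big),$$

where $a$ depends only on the scheme. Since $N^{r'K}=2^\nu$, this is $O(2^{\gamma\nu})$ with $\gamma\to2\beta/r'$ as $K\to\infty$. If $\beta<r'/2$, this limit is less than one and does not depend on $q$, contrary to SETH. □

**Corollary 5.4.** *Assume SETH, and let $h$ be regular. The least exponent of an FPTAS is exactly $r/2$ for problem (1), and exactly $r/2+1$ for the budgeted problem, in each of the following cases:*

1. *the curvature rank equals $r=m-1$ at some point;*
2. *$h$ is a sum of $k$ ratios or its reciprocal, and $r=2k-2$;*
3. *the path vectors are restricted to a fixed compact set in $\mathbb R^m_{>0}$ with nonempty interior, on a neighborhood of which the curvature rank equals $r$.*

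Together with Lemma 2.3, this establishes the first four rows of the table.

## 6. Robust Weighted Multiobjective Path Problems

Consider $h(y)=\max_{w\in W}w^Ty$, where $W$ is a fixed nonempty compact convex subset of the standard simplex. We assume that the affine hull of $W$ is rational and that $h$ is computable in polynomial time. All weight vectors give the same value at $y=\mathbf 1$. Unless $W$ is a single point, $h$ therefore has a corner there, even when $W$ is an ellipsoid. At a corner, ordinary trimming turns out to be optimal.

**Theorem 6.1.** *Let $k=\dim W$. For this $h$, problem (1) has an FPTAS with exponent $k$. Under SETH, it has none with a smaller exponent.*

*Proof.* Let $\hat w$ be a rational point in the relative interior of $W$. Choose a rational basis $w^1,\dots,w^k$ of the directions of its affine hull such that $\hat w\pm w^i\in W$. Every $w\in W$ satisfies $\hat w-c(w-\hat w)\in W$, and hence $w\le C\hat w$. It follows that $\hat w^Ty\le h(y)\le C\hat w^Ty$ for $y\ge0$. Scale the instance so that the shortest path with respect to $\hat w^Tf$ has length one. The optimum then lies in $[1,C]$.

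Discard partial paths with $\hat w^Tf>C$. Classify the others at each node by the vector $((w^i)^Tf)_{i\le k}$ on a grid of mesh $c\epsilon/n$, and keep one of least $\hat w^Tf$ per class. Since $|(w^i)^Tf|\le\hat w^Tf$, there are $O((n/\epsilon)^k)$ classes. A replacement does not increase $\hat w^Tf$, and for small $c$ it increases the value of any completion by at most $\epsilon/n$. This proves the upper bound.

For the lower bound, let $L=\operatorname{span}(W)\cap\hat w^\perp$, which has dimension $k$. For nonzero $\xi\in L$, the function $w\mapsto w^T\xi$ vanishes at $\hat w$ but not on all of $W$, so its maximum on $W$ is positive. By compactness,

$$h(\mathbf 1+\xi)\ge1+c|\xi|\qquad\text{for all }\xi\in L.$$

Use the digraph of §5.2 with $kK$ digits, all of the second kind. Let $f(P)=\mathbf 1+\sum_j\delta_jd_je_j$, where the $e_j$ are now taken from a rational basis of $L$. Paths on which all digits are consistent have value one, and all others have value at least $1+c\delta$. Thus $1/\epsilon=O(N^{K+1})$ suffices, while $N^{kK}=2^\nu$. We conclude as in §5.4. □

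## 7. FPTASes for Spanning Trees and Perfect Matchings

Now let $X$ be the family of spanning trees or of perfect matchings of a graph with $d$ edges. Each edge has a vector in $\mathbb Q^m_{\ge0}$, and $f(x)>0$ for all $x\in X$. We first treat polynomial objectives.

**Lemma 7.1.** *Let $p$ be a polynomial of fixed degree in $m$ variables with bounded rational coefficients, and let all edge vectors lie in $[0,2]^m$. Then $p(f(x))$ can be minimized over $X$ with additive error $\epsilon$ in time $O^*(\epsilon^{-(m+1)/2})$. For matchings, the algorithm is randomized and succeeds with probability at least $2/3$.*

*Proof.* Round the edge vectors and the coefficients to multiples of $1/R$, where $R=O^*(1/\epsilon)$ is large enough that all values change by at most $\epsilon/8$. Let $B=d^{O(1)}$ bound $|p(f(x))|+1$, and let $\eta=\epsilon/(4d)$.

It suffices to have a test that, for $|\tau|\le B$, answers yes if some solution has value at most $\tau$, and no if all have value at least $\tau+\eta$. Bisection then finds a threshold that exceeds the optimum by between $0$ and $2\eta$. Next, test each edge in turn by deleting it. If the answer is yes, leave it deleted and raise the threshold by $\eta$. Otherwise fix the edge, by contracting it or removing its endpoints, and add its vector as an offset. In both cases a solution within the threshold remains.

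For the test, let $T_k$ be the Chebyshev polynomial of degree $k$, where $k$ is a power of two, and put

$$\phi(y)=T_k\Big(1+\frac{\tau+\eta-p(y)}{B}\Big).$$

At every solution, $\phi\ge-1$. If $p\ge\tau+\eta$, then $|\phi|\le1$. If $p\le\tau$, then $\phi\ge\Phi:=2^{k\sqrt{\eta/B}-1}$.

For trees, the sum $\sum_x\phi(f(x))$ distinguishes the two cases once $\Phi\ge2^{d+2}$. For matchings, we use

$$\sum_{x\in X}\pm\,\phi(f(x))\prod_{e\in x}\xi_e, \tag{10}$$

with the signs of the Pfaffian and independent uniform $\xi_e\in\{1,\dots,S\}$. In the no case, its absolute value is at most $(2S)^d$. In the yes case, (10) is a multilinear polynomial in $\xi$ with a coefficient of absolute value at least $\Phi$.

For any reals $\alpha,\beta$, at most one $\xi\in\{1,\dots,S\}$ has $|\alpha\xi+\beta|<\max\{|\alpha|,|\beta|\}/(2S)$, as one sees by solving for $\alpha$ and $\beta$ from two such values. Substituting the variables one at a time thus shows that (10) has absolute value at least $\Phi(2S)^{-d}$ with probability at least $1-d/S$. We choose $S=O^*(1)$ large enough for a union bound over all tests, and $k=O^*(\epsilon^{-1/2})$ so that $\Phi>(2S)^{2d}$.

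It remains to compute these sums. After clearing denominators, $\phi$ is an integer polynomial of degree $k'=O(k)$ in the integer vector $a=Rf(x)$. Write it in the Newton basis:

$$\phi=\sum_{j\in\{0,\dots,k'\}^m}\phi_j\prod_{i=1}^m\binom{a_i}{j_i}.$$

Its values on the grid $\{0,\dots,k'\}^m$ have $O^*(k)$ bits. Each is obtained in time $O^*(k)$ from the recurrence $T_{2l}=2T_l^2-1$. The coefficients follow from one convolution, since in multi-index notation

$$\frac{\phi_j}{j!}=\sum_{l\le j}\frac{\phi(l)}{l!}\cdot\frac{(-1)^{\|j-l\|_1}}{(j-l)!}.$$

The sum over $X$ of $\prod_i\binom{a_i}{j_i}$, with the signs and multipliers of (10) in the case of matchings, is a coefficient of the generating polynomial of $X$. Namely, give edge $e$ the weight $\xi_e\prod_i(1+z_i)^{Rf_i(e)}$, with $\xi_e=1$ for trees, and take the coefficient of $z^j$. An offset contributes one more factor of the same form.

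The generating polynomial is a determinant or a Pfaffian, and can be evaluated with polynomially many ring operations and no divisions (Berkowitz 1984, Mahajan et al. 2004). The coefficients we need have $O^*(k)$ bits. We can therefore compute modulo $z_1^{k'+1},\dots,z_m^{k'+1}$ and modulo a power of two with $O^*(k)$ bits. By Kronecker substitution and fast integer multiplication, each ring operation, as well as the convolution above, takes time $O^*(k^{m+1})$. □

**Theorem 7.2.** *For every regular $h$ and every $\gamma>0$, minimizing $h(f(x))$ over spanning trees admits an FPTAS with exponent $(m+1)/2+\gamma$. For perfect matchings, there is a randomized scheme with the same exponent.*

*Proof.* We may assume that $\epsilon$ is small. Fix an even integer $D\ge m/\gamma$, and let $x^*$ be optimal. One of $O^*(\epsilon^{-m/D})$ rescalings has $|f(x^*)-\mathbf 1|\le\epsilon^{1/D}$. In each rescaling, delete the edges that have a coordinate greater than two.

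Let $p$ be the Taylor polynomial of $\bar h$ of degree $D-1$ at $\mathbf 1$, plus $C|y-\mathbf 1|^D$. For large $C$, we have $\bar h\le p\le\bar h+2C|y-\mathbf 1|^D$ when $|y-\mathbf 1|\le1/2$, and $p\ge3$ elsewhere. For the correct rescaling, Lemma 7.1, applied to a close rational approximation of $p$, returns $x$ with

$$p(f(x))\le\bar h(f(x^*))+O(\epsilon)<3.$$

Hence $|f(x)-\mathbf 1|\le1/2$ and $\bar h(f(x))\le p(f(x))$. We return the best solution over all rescalings, and adjust $\epsilon$ by a constant factor. □

Paths in an acyclic digraph correspond to perfect matchings in the bipartite graph obtained by splitting each inner node and joining its two copies by an edge of weight zero. Thus, if the curvature rank is $m-1$ somewhere, the randomized version of SETH excludes exponents below $(m-1)/2$ for matchings too.

## 8. Conclusion

For regular combining functions on acyclic digraphs, the dependence on $\epsilon$ can be reduced to the square root of that of the approximate Pareto-optimal frontier. Under SETH and the hypotheses of Corollary 5.4, each curved direction of the level sets contributes exactly one half to the exponent, whichever way it bends. Flat directions contribute nothing, and a budget contributes one.

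Three questions remain open. If the largest curvature rank $r$ is below $m-1$ and the rank varies or the range is unrestricted, we know in general only that the exponent lies between $r/2$ and $(m-1)/2$. For spanning trees we have no matching lower bound, and for matchings with full curvature rank our bounds differ by one. Finally, the special structure of scheduling or assortment problems may allow exponents smaller than those for general paths.

## References

Abboud A, Bringmann K, Hermelin D, Shabtay D (2022) SETH-based lower bounds for subset sum and bicriteria path. *ACM Trans. Algorithms* 18(1).

Abboud A, Lewi K, Williams R (2014) Losing weight by gaining edges. *Proc. 22nd Eur. Sympos. Algorithms*, 1–12.

Ackermann H, Newman A, Röglin H, Vöcking B (2007) Decision-making based on approximate and smoothed Pareto curves. *Theoret. Comput. Sci.* 378(3):253–270.

Akian M, Gaubert S, Lakhoua A (2008) The max-plus finite element method for solving deterministic optimal control problems: Basic properties and convergence analysis. *SIAM J. Control Optim.* 47(2):817–848.

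Barahona F, Pulleyblank W (1987) Exact arborescences, matchings and cycles. *Discrete Appl. Math.* 16(2):91–99.

Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32(12):331–332.

Ben-Or M, Cleve R (1992) Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21(1):54–58.

Berkowitz SJ (1984) On computing the determinant in small parallel time using a small number of processors. *Inform. Processing Lett.* 18(3):147–150.

Bringmann K, Dürr A, Węgrzycki K (2026) Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

Carstensen PJ (1983) The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan.

Chan TM (2018) Applications of Chebyshev polynomials to low-dimensional computational geometry. *J. Comput. Geom.* 9(2):3–20.

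Chen L, Tao L, Verschae J (2021) Tight running times for minimum $\ell_q$-norm load balancing: Beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261.

Daskalakis C, Diakonikolas I, Yannakakis M (2016) How good is the chord algorithm? *SIAM J. Comput.* 45(3):811–858.

De Loera JA, Hemmecke R, Köppe M, Weismantel R (2006) Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* 31(1):147–153.

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2):893–904.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10(3):227–236.

*Faster approximation schemes for scheduling on related machines.* Preprint, arXiv:2612.42845.

Fleming WH, McEneaney WM (2000) A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.* 38(3):683–710.

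Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. *Proc. 60th IEEE Sympos. Foundations Comput. Sci.*

Garg J, Husić E, Murhekar A, Végh L (2021) Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199.

Gaubert S, McEneaney W, Qu Z (2011) Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. *Proc. 50th IEEE Conf. Decision and Control*.

Goyal V, Ravi R (2013) An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Lett.* 41(2):191–196.

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22(4):463–468.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62(2):367–375.

Mahajan M, Subramanya PR, Vinay V (2004) The combinatorial approach yields an NC algorithm for computing Pfaffians. *Discrete Appl. Math.* 143:1–16.

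Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29(3):341–346.

Mittal S, Schulz AS (2013) A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.* 61(2):386–397.

Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. *J. Comput. System Sci.* 63(2):253–267.

Nikolova E, Kelner JA, Brand M, Mitzenmacher M (2006) Stochastic shortest paths via quasi-convex maximization. *Proc. 14th Eur. Sympos. Algorithms*, 552–563.

Papadimitriou CH, Yannakakis M (2000) On the approximability of trade-offs and optimal access of Web sources. *Proc. 41st IEEE Sympos. Foundations Comput. Sci.*, 86–92.

Tsaggouris G, Zaroliagis C (2009) Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory Comput. Systems* 45(1):162–186.

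Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57:279–311.

Woeginger GJ (2000) When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12(1):57–74.

Yang G, Nikolova E (2016) Approximation algorithms for route planning with nonlinear objectives. *Proc. 30th AAAI Conf. Artificial Intelligence*. arXiv:1511.07412.
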